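# Estimating Influential Bandits: The Interaction Matrix Takes $K^2$, $K^{3/2}$ or $K$ Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

In the influential bandit problem of Sato and Ito, each pull shifts the losses of all $K$ arms by a column of an unknown positive semi-definite matrix. They note that $O(K^2)$ pulls estimate this matrix to constant error. We determine how far that bound can be improved. Up to logarithmic factors, estimating every entry to within $\varepsilon\ge K^{-1/2}$ takes $K^2$ pulls for deterministic algorithms, $K^{3/2}/\varepsilon$ pulls for random schedules fixed in advance, and $K/\varepsilon^2$ pulls for randomized adaptive algorithms. Nearly linearly many pulls thus determine all $K^2$ interactions to constant accuracy, with no assumption on rank or sparsity, and both randomness and feedback are necessary for this. We also obtain consequences for regret. A single small negative eigenvalue forces regret $\Omega(T^2)$ on every deterministic algorithm until $T$ is of order $K^2$. A randomized algorithm has regret $o(T^2)$ from a nearly linear horizon on.

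## 1 Introduction

In many sequential decisions, an action changes the value of later actions. Showing a user one film, for example, can make related films more or less attractive. Sato and Ito [1] model this with an interaction matrix $A$: a pull of arm $i$ permanently adds $A_{ij}$ to the loss of arm $j$. When $A$ is positive semi-definite (PSD) with bounded entries, their deterministic Influential LCB algorithm has regret $O(KT\log T)$ against the best sequence of $T$ actions. The trivial bound in this model is $O(T^2)$.

Influential LCB never estimates $A$, but the matrix matters elsewhere in their work. They fit it to data to see which genres affect each other. They propose using an estimate to improve performance at short horizons. In the remark after their Theorem 2.6, they estimate it pair by pair with $O(K^2)$ pulls.

It is natural to expect this count to be optimal. A pull returns one number, and the PSD cone has full dimension $K(K+1)/2$. On the other hand, low regret is possible long before round $K^2$. We ask whether the whole matrix can be learned that early, and what an algorithm must do to learn it.

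### 1.1 Our contribution

For $K^{-1/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, we prove the following bounds on the number of pulls needed for entrywise error $\varepsilon$. Constant factors are omitted.

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Deterministic, adaptive or not | $K^2$ | $K^2+K\varepsilon^{-2}\log K$ |
| Randomized, non-adaptive | $K^{3/2}\varepsilon^{-1}/\log K$ | $K^{3/2}\varepsilon^{-1}\log K$ |
| Randomized, adaptive | $K\varepsilon^{-2}$ | $K\varepsilon^{-2}\log^2K\,\log(1/\varepsilon)$ |

Up to logarithms, the three rates meet at $\varepsilon=K^{-1/2}$.

The two main results are the non-adaptive lower bound and the adaptive upper bound. The lower bound hides one interaction under a sum of Wishart matrices of many ranks, and holds even without noise. The upper bound drives the losses into an equilibrium whose covariance is a known affine function of $A$.

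The adaptive bounds extend to indefinite matrices $A\succeq-\kappa I$. This addresses, on the statistical side, the question in [1, Section 5.1] of finding a tractable setting with reinforcement effects. For $\kappa\ge1$, we show that regret $o(T^2)$ becomes possible at horizon $\min\{\kappa^2K,K^2\}$, up to logarithms. Deterministic algorithms need horizon $\Omega(K^2)$ even with one negative eigenvalue.

## 2 Estimating the Interaction Matrix

Let $x^{(t)}$ count the pulls of each arm before round $t$. In round $t$, the algorithm pulls an arm $i^{(t)}$ and observes
$$\big(l^{(1)}+Ax^{(t)}\big)_{i^{(t)}}+\xi^{(t)}.$$
The initial loss $l^{(1)}\in\mathbb R^K$ is unknown. The noises are i.i.d., centered and bounded by $1$. Their law is unknown, and they may be identically zero. For $K\ge2$ and a known $\kappa\ge0$, the matrix lies in
$$\mathcal A_\kappa=\{A=A^\top:\ \|A\|_{\max}\le1,\ A\succeq-\kappa I\},\qquad \|A\|_{\max}=\max_{ij}|A_{ij}|.$$
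The class studied in [1] is $\mathcal A_0$.

An *$\varepsilon$-estimator with $n$ pulls* makes at most $n$ pulls and, on every instance, returns $\hat A$ with $\|\hat A-A\|_{\max}\le\varepsilon$ with probability at least $2/3$. It is *non-adaptive* if its sequence of pulls depends only on its random seed.

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants, and $\varepsilon_0$ is a sufficiently small one. We use the following standard bound [2, Section 4.4]. If a $p\times q$ matrix $X$ has independent centered entries, each bounded by $s$ or distributed as $N(0,s^2)$, then
$$\mathbb E\|X\|\le Cs\sqrt{p+q}.\tag{1}$$
The same holds for symmetric matrices with such entries on and above the diagonal.

Pulls cannot be undone, and every observation disturbs the losses. Our first proposition removes both difficulties at constant cost.

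**Proposition 2.1 (Probes).** *Fix a list of arms $j_1,\dots,j_h$ and put $z_0=0$. From any state, at most $7h$ pulls simulate the following process. For $k=1,\dots,h$, the algorithm observes $(Az_{k-1})_{j_k}+\zeta_k$, then chooses $\delta_k\in\{-1,0,1\}$ and sets $z_k=z_{k-1}+\delta_ke_{j_k}$. The $\zeta_k$ are fresh i.i.d. centered noises bounded by $4$.*

*Proof.* Go through the list three times. In the first two passes, pull each $j_k$ twice. In the third, pull it $2+\delta_k$ times, choosing $\delta_k$ after the first of these pulls.

Let $l$ be the loss vector at the start, and put $s_k=2\sum_{r<k}e_{j_r}$ and $s=s_{h+1}$. In the three passes, the first pull at position $k$ observes, with noise, coordinate $j_k$ of
$$l+As_k,\qquad l+As+As_k,\qquad l+2As+As_k+Az_{k-1}.$$
Add the first and third observations and subtract twice the second. Different positions use different noise variables. ∎

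In particular, the list $(1,\dots,K,1,\dots,K)$ yields a noisy product $Az+\zeta$ for any $z\in\{\pm1\}^K$. This takes at most $14K$ pulls, on a schedule that depends only on $z$.

We next turn to lower bounds. All of them use $l^{(1)}=0$ and no noise. Round $t$ then reveals $\langle W^{(t)},A\rangle$, where
$$W^{(t)}=\tfrac12\big(e_{i^{(t)}}x^{(t)\top}+x^{(t)}e_{i^{(t)}}^\top\big).$$
For a sequence of at most $n$ pulls, let $\mathcal W$ be the span of these matrices and $\Pi$ the orthogonal projection onto $\mathcal W$. The matrices $E^{ij}=e_ie_j^\top+e_je_i^\top$, $i<j$, are orthogonal and have squared norm $2$. Hence
$$\sum_{i<j}\|\Pi E^{ij}\|_F^2\le2\dim\mathcal W\le2n.\tag{2}$$

**Proposition 2.2.** *Every deterministic $\varepsilon$-estimator for $\mathcal A_0$ needs $n\ge(1-3\varepsilon)\binom K2$ pulls.*

*Proof.* Run the estimator on $\frac12I$ and define $\Pi$ from its pulls. By (2), some pair has $\|\Pi E^{ij}\|_F^2\le2n/\binom K2$. The matrix $X=E^{ij}-\Pi E^{ij}$ satisfies
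$$\|X\|_F\le\sqrt2,\qquad X_{ij}=1-\tfrac12\|\Pi E^{ij}\|_F^2\ge1-n/\tbinom K2.$$
Both matrices $\frac12I\pm\frac13X$ have eigenvalues in $[0,1]$, so they lie in $\mathcal A_0$. Since $X\perp\mathcal W$, induction on the rounds shows that both produce the same observations as $\frac12I$. One output must be accurate for both, so $\frac23X_{ij}\le2\varepsilon$. ∎

**Proposition 2.3.** *For $\varepsilon\le\varepsilon_0$, every $\varepsilon$-estimator for $\mathcal A_\kappa$ needs $n\ge c\min\{(1+\kappa)^2K/\varepsilon^2,\ K^2\}$ pulls. This holds even if pulls are replaced by arbitrary adaptive linear measurements.*

*Proof.* Put $s=500\varepsilon\le1$ and $b=\min\{K,\lfloor c_1(1+\kappa)^2/\varepsilon^2\rfloor\}$ for a small constant $c_1$. For small $\varepsilon_0$ we have $b\ge2$. Take $\lfloor K/b\rfloor$ disjoint blocks of $b$ arms. Let $X$ be symmetric, with independent $N(0,s^2)$ entries at the pairs $i<j$ inside a block and zeros elsewhere. There are $N\ge Kb/8$ such pairs. Set $A=\frac12I+X$.

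With probability at least $(2/3)^N$, all entries of $X$ lie in $[-s,s]$. Condition on this event. By (1) and Markov's inequality, each block independently has norm at most $\frac12+\kappa$ with probability at least $\frac12$. There are at most $N$ blocks, so $\Pr(A\in\mathcal A_\kappa)\ge3^{-N}$. The estimator, stopped after $n$ measurements, therefore succeeds with probability at least $\frac23\,3^{-N}$.

Suppose $n\le N/2$, and let $g\in\mathbb R^N$ list the random entries. Given the seed and the observations, $g$ is Gaussian. Its covariance is $s^2$ times the projection onto the orthogonal complement of the measured directions, by induction on the measurements. This complement has dimension at least $N/2$. For any estimate $\hat g$,
$$\Pr\big(\|g-\hat g\|^2\le N\varepsilon^2\big)\le e^N\,\mathbb E e^{-\|g-\hat g\|^2/\varepsilon^2}\le e^N(1+2s^2/\varepsilon^2)^{-N/4}\le9^{-N}.$$
This is a contradiction, so $n>Kb/16$. ∎

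Randomization alone does not attain this bound.

**Theorem 2.4.** *For $K^{-1/2}\le\varepsilon\le\varepsilon_0$, every non-adaptive $\varepsilon$-estimator for $\mathcal A_0$ needs*
$$n\ge\frac{c\,K^{3/2}}{\varepsilon\log K}$$
*pulls.*

*Proof sketch.* We hide a change of $4\varepsilon$ in one entry under a random PSD matrix. A dense mask with independent centered entries is too weak, because positive semi-definiteness limits the entries to size $K^{-1/2}$. A Wishart matrix of rank $d$ has larger entries, of size $d^{-1/2}$, but a schedule can exploit its low rank. We therefore add Wishart matrices over a range of dyadic ranks.

For a given schedule, a change of density assigns a suitable rank to each direction of $\mathbb R^K$. We then perturb the Gaussian factors so that they exactly reproduce the effect of the changed entry on all observations. For a typical entry, this costs $O(\varepsilon^2n^2K^{-3}\log^2K)$ in relative entropy. Appendix A gives the complete proof.

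Proposition 2.2 and Theorem 2.4 are tight up to logarithms.

**Proposition 2.5.** *For $K^{-1/2}\le\varepsilon\le1$, the class $\mathcal A_0$ has a deterministic non-adaptive $\varepsilon$-estimator with $O(K^2+K\varepsilon^{-2}\log K)$ pulls. It also has a randomized non-adaptive one with $O(K^{3/2}\varepsilon^{-1}\log K)$ pulls.*

The proof is in Appendix B.

We now give the adaptive algorithm. It estimates
$$B=\frac{A+(2\kappa+1)I}{2\kappa+2}\qquad\text{to accuracy}\qquad\varepsilon'=\frac{\varepsilon}{2\kappa+2}.$$
Note that $\frac12I\preceq B\preceq KI$ and $\|B\|_{\max}\le1$. The algorithm knows $z_{k-1}$, so a probe of $A$ is also a probe of $B$, with noise bounded by $2$. For a large constant $C_1$, put
$$\Lambda=\log(K/\varepsilon'),\qquad\eta=\frac1{C_1\Lambda}\le\frac14,\qquad h=\Big\lceil\frac K\eta\log\frac8{\varepsilon'}\Big\rceil.$$

> **Algorithm 1: Fluctuation estimator**
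>
> One run consists of three steps.
>
> 1. Draw $j_1,\dots,j_h$ independently and uniformly from the arms, and append two copies of $(1,\dots,K)$. Probe $B$ along this list.
> 2. For $k\le h$, let $y_k$ be the observation. Choose $\delta_k\in\{\pm1\}$ at random with mean $-\eta y_k$, clipped to $[-1,1]$.
> 3. In the last $2K$ steps, choose $\delta_k=0$. This gives two noisy readings $Y,Y'\in\mathbb R^K$ of $Bz_h$. Record $2\eta\,YY'^\top$.
>
> Perform $\lceil C\Lambda\rceil$ groups of $\lceil C/\varepsilon'^2\rceil$ runs. Let $\hat B$ be the entrywise median of the group means. Return $(2\kappa+2)\hat B-(2\kappa+1)I$.

Step 2 is the self-balancing walk of Alweiss, Liu and Sawhney [3], run with noisy inner products.

**Theorem 2.6.** *For $A\in\mathcal A_\kappa$ and $0<\varepsilon\le1$, Algorithm 1 has entrywise error at most $\varepsilon$ with probability at least $1-\varepsilon/4$. The number of pulls is*
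$$O\!\left(\frac{(1+\kappa)^2K}{\varepsilon^2}\,\log^2\frac K{\varepsilon'}\,\log\frac1{\varepsilon'}\right).$$

The feedback in step 2 is essential. With independent signs, the covariance of $Bz_h$ would be proportional to $B^2$, whose entries can be as large as $K$. The restoring force damps each eigendirection in proportion to its eigenvalue, and this cancels one factor of $B$.

*Proof.* Consider one run. Let $w_k=Bz_k$, and let $\mathcal F_k$ be generated by the list and $\delta_1,\dots,\delta_k$. Let $\tau$ be the first $k$ with $\|w_k\|_\infty>1/(2\eta)$. For $k\le\tau$ we have $|\eta y_k|\le\frac12+2\eta\le1$. No clipping then occurs, so
$$\mathbb E[\delta_k\mid\mathcal F_{k-1}]=-\eta\,(w_{k-1})_{j_k}\qquad\text{on }\{k\le\tau\}.\tag{3}$$

We first show that $\tau\le h$ is unlikely, following [3]. Put $v_j=B^{1/2}e_j$, so that $\|v_j\|\le1$, and $\nu_k=\delta_k-\mathbb E[\delta_k\mid\mathcal F_{k-1}]$. Define
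$$u_0=0,\qquad u_k=(I-\eta v_{j_k}v_{j_k}^\top)u_{k-1}+\nu_kv_{j_k}.$$
By (3), for $k\le\tau$ we have $u_k=B^{1/2}z_k$, and hence $(w_k)_a=v_a^\top u_k$.

For $\|v\|\le1$ and any vector $\theta$,
$$\|(I-\eta vv^\top)\theta\|^2+\eta(\theta^\top v)^2\le\|\theta\|^2.$$
Hoeffding's lemma gives $\mathbb E[e^{\lambda\nu_k}\mid\mathcal F_{k-1}]\le e^{\lambda^2/2}$. Conditioning on the list and inducting on $k$, we obtain $\mathbb Ee^{\theta^\top u_k}\le e^{\|\theta\|^2/(2\eta)}$. Since $\|w_k\|_\infty\le h$ always holds,
$$p:=\Pr(\tau\le h)\le2hKe^{-1/(8\eta)},\qquad\mathbb E(w_h)_a^4\le C\eta^{-2}+h^4p.\tag{4}$$
Here $h$ is at most $C_1$ times a fixed power of $K/\varepsilon'$, while $e^{-1/(8\eta)}=(K/\varepsilon')^{-C_1/8}$. We can therefore fix $C_1$ so that $4Kh^4p\le\varepsilon'/4$.

We next compute $\Sigma_k=\mathbb E\,w_kw_k^\top$. We have $w_k=w_{k-1}+\delta_kBe_{j_k}$, where $j_k$ is uniform and independent of $w_{k-1}$. Moreover $\delta_k^2=1$, whatever the noise is. By (3),
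$$\Sigma_k=\Sigma_{k-1}-\frac\eta K(B\Sigma_{k-1}+\Sigma_{k-1}B)+\frac1KB^2+R_k,$$
where
$$R_k=\mathbb E\Big[\mathbf 1_{\{k>\tau\}}\big(\delta_k+\eta(w_{k-1})_{j_k}\big)\big(Be_{j_k}w_{k-1}^\top+w_{k-1}e_{j_k}^\top B\big)\Big].$$
The entries of $R_k$ are at most $4h^2p$ in absolute value.

Define $\mathcal T(X)=X-\frac\eta K(BX+XB)$. This operator is self-adjoint for the Frobenius inner product, with spectrum in $[0,1]$. The recursion becomes
$$B-2\eta\Sigma_k=\mathcal T(B-2\eta\Sigma_{k-1})-2\eta R_k.$$
Since $\Sigma_0=0$ and $\mathcal T^h(B)=B(I-2\eta B/K)^h$,
$$\|B-2\eta\Sigma_h\|_{\max}\le\sup_{\lambda\ge1/2}\lambda(\varepsilon'/8)^{2\lambda}+4Kh^3p\le\frac{\varepsilon'}{16}+\frac{\varepsilon'}4.$$

The two readings have independent centered noises, so the recorded matrix has mean $2\eta\Sigma_h$. By (4) and Cauchy–Schwarz, each of its entries has variance $O(1)$. The runs are independent. By Chebyshev's inequality, each entry of a group mean is within $\varepsilon'$ of its target with probability at least $3/4$. A Chernoff bound for the medians and a union bound over the entries give the stated success probability. Each run uses at most $7(h+2K)$ pulls, which gives the count. ∎

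We finally return to regret, the algorithm's total loss minus that of the best sequence of $T$ actions. For symmetric $A$, the expected total loss of a sequence with counts $x$ is
$$b^\top x+\tfrac12x^\top Ax,\qquad b_i=l^{(1)}_i-\tfrac12A_{ii}.$$
This is [1, Proposition 2.1], whose proof uses only symmetry.

**Theorem 2.7.** *Let $T\ge2$ be known, and let $\|l^{(1)}\|_\infty\le1$.*

*(a) Some randomized algorithm has expected regret $O\big((1+\kappa)^{2/3}K^{1/3}T^{5/3}\log T\big)$ on $\mathcal A_\kappa$.*

*(b) If $T\le K^2/40000$, every deterministic algorithm has regret at least $T^2/20$ on some $A\in\mathcal A_{1/2}$ with exactly one negative eigenvalue.*

*(c) If $\kappa\ge1$ and $T\le c\min\{\kappa^2K,\ K^2/\log K\}$, every algorithm has expected regret at least $T^2/40$ on some $A\in\mathcal A_\kappa$.*

*Proof.* (a) Put $\varepsilon=((1+\kappa)^2K/T)^{1/3}\log T$. Regret is always $O(T^2)$, so we may assume that $\varepsilon$ is below a small constant. Algorithm 1 then uses $n=O(\varepsilon T)\le T$ pulls. Afterwards, let $\hat x$ minimize $x^\top\hat Ax$ over count vectors of total $T$, and fill the remaining rounds with pulls from $\hat x$.

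The final counts are within $2n$ of $\hat x$ in $\ell_1$, which changes the quadratic term by at most $2nT$. An accurate estimate costs at most $\varepsilon T^2$. An inaccurate one costs at most $T^2$ and has probability at most $\varepsilon$. The linear term costs at most $3T$. The total is $O(\varepsilon T^2)$.

For (b) and (c), we use the following observation. Let $l^{(1)}=0$ and $A=F-\frac12E^{ij}$ with $\|F\|_{\max}\le1/50$. Then the total loss is within $T^2/100$ of $-x_ix_j/2$. An even split between $i$ and $j$ has $x_ix_j\ge2T^2/9$. Therefore
$$x_i,x_j\le T/4\quad\Longrightarrow\quad\text{regret}\ge\big(\tfrac19-\tfrac1{32}-\tfrac1{50}\big)T^2\ge T^2/20.\tag{5}$$
In any sequence, at most three arms are pulled more than $T/4$ times.

(b) Run the algorithm on $I/100$ and define $\Pi$ from its pulls. At least $K^2/8$ pairs have $x_i,x_j\le T/4$. By (2), one of them has $\|\Pi E^{ij}\|_F^2\le16T/K^2\le50^{-2}$. Put
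$$F=\tfrac1{100}I+\tfrac12\Pi E^{ij},\qquad A=F-\tfrac12E^{ij}.$$
Then $0\preceq F\preceq I/50$, so $A\in\mathcal A_{1/2}$ and $A$ has exactly one negative eigenvalue. Since $A-I/100\perp\mathcal W$, the algorithm makes the same pulls on $A$. Now apply (5).

(c) Let $F$ be symmetric with zero diagonal and independent $N(0,s^2)$ entries above it, where $s=c_1\min\{\kappa/\sqrt K,\ 1/\sqrt{\log K}\}$. For small $c_1$, with probability at least $0.9$ we have $\|F\|\le\kappa/2$ and $\|F\|_{\max}\le1/50$. On this event, every $F-\frac12E^{ij}$ lies in $\mathcal A_\kappa$.

Let $\mathbb P_0$ and $\mathbb P_{ij}$ be the laws of the seed and observations under $F$ and $F-\frac12E^{ij}$. View the measurements as vectors in $\mathbb R^{\binom K2}$, and orthonormalize them in order to get $q_1,\dots,q_T$, with $q_t=0$ for a redundant one. Given the past, the component along a nonzero $q_t$ is $N(0,s^2)$ under $\mathbb P_0$ and $N(-(q_t)_{ij}/2,s^2)$ under $\mathbb P_{ij}$. The chain rule gives
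$$\sum_{i<j}\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le\frac T{8s^2}.$$

For small $c$, Pinsker's inequality bounds the average total variation distance by $0.1$. The hypothesis on $T$ also forces $K\ge60$. Under $\mathbb P_0$, a uniform pair violates $x_i,x_j\le T/4$ with probability at most $6/K\le0.1$. Thus, with a uniformly planted pair, the instance lies in $\mathcal A_\kappa$ and (5) applies with probability at least $0.7$. Regret is nonnegative, so the claim follows. ∎

## 3 Related Work

The closest work is that of Sato and Ito [1]. To our knowledge, their $O(K^2)$ procedure is the only published guarantee for estimating the interaction matrix. Their algorithm-independent regret lower bound is $\Omega(T)$, for two arms.

A pull is a restricted vector–matrix–vector query [4]. Needell, Swartworth and Woodruff [5] use such queries to test positive semi-definiteness, and they separate adaptive from non-adaptive testers. Kacham and Woodruff [6] bound the rounds of adaptivity needed for low-rank recovery. These tasks differ from recovering every entry of a matrix of arbitrary rank. Wishart matrices also appear in lower bounds for full matrix–vector products [7, 8], where conditioning on a query leaves another Wishart matrix. Scalar measurements do not have that property, and we use a coupling instead.

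Alon and Klartag [9] determine the number of bits needed to store inner products approximately. Up to logarithms, it matches our adaptive rate. Their encoder sees the underlying vectors, whereas ours sees only noisy linear measurements of the Gram matrix.

Several of our tools are borrowed. The walk and its sub-Gaussian estimate come from discrepancy minimization [3]. Reading a response matrix from equilibrium fluctuations is the idea of the fluctuation–dissipation theorem [10]. Proposition 2.2 is the classical averaging argument for the widths of the cross-polytope [11]. Appendix B follows the scheme of Hutch++ [12], which subtracts a low-rank approximation and samples the remainder. Lemma A.1 is a regularized Lewis basis [13], in its version for the nuclear norm (see [14]). Lemma A.2 corrects residuals with fresh randomness, as in Gross's golfing scheme [15]. Lemma A.3 uses the sampling estimator of [16].

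## 4 Discussions

### 4.1 Limitation: Logarithms, Constants and Noise

Our bounds match only up to the logarithmic factors in the table. We have not optimized constants or run experiments, so we make no claim for small $K$. The deterministic lower bounds use noiseless instances, which the model allows. If nondegenerate noise were guaranteed, an algorithm could use it as a source of randomness.

### 4.2 Limitation: Regret with Reinforcement

Theorem 2.7 locates the horizon at which regret $o(T^2)$ becomes possible. We do not claim that the exponent $5/3$ is optimal beyond that horizon. The bound is also statistical: Algorithm 1 runs in polynomial time, but the planning step in part (a) is a nonconvex quadratic program. Finally, our bounds depend on the size of the negative eigenvalues. We leave open whether nearly linearly many pulls suffice when there are few negative eigenvalues of unrestricted size.

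## 5 Conclusion

We proved the following results for influential bandits.

- Deterministic estimation of the interaction matrix needs order $K^2$ pulls (Proposition 2.2).
- Non-adaptive estimation takes $K^{3/2}/\varepsilon$ pulls, up to logarithms (Theorem 2.4, Proposition 2.5).
- Adaptive estimation takes $K/\varepsilon^2$ pulls, up to logarithms (Proposition 2.3, Theorem 2.6).
- With negative eigenvalues of constant size, subquadratic regret starts at a nearly linear horizon for randomized algorithms. Deterministic ones need a horizon of order $K^2$ (Theorem 2.7).

## Appendix A: Proof of Theorem 2.4

We may assume $n\le K^2$, because $K^{3/2}/\varepsilon\le K^2$. Put $d_0=\varepsilon^{-2}\le K$. Let $\mathcal D$ be the set of powers of two in $[32d_0,\,128K^2]$, and let $J=|\mathcal D|$. Then $\log K\le J\le C\log K$.

For $t\ge1$ and $d\in\mathcal D$, let $G_{t,d}$ be independent $K\times d$ standard Gaussian matrices. Our mask is
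$$S=\sum_{t\ge1}\alpha_t\sum_{d\in\mathcal D}\frac{G_{t,d}G_{t,d}^\top}d,\qquad\alpha_t=\frac{2^{-t}}{16J}.$$
The series converges almost surely, since its expected trace is $K/16$. Its law does not depend on the schedule.

For $D\succ0$, define an inner product on symmetric matrices by $\langle W,W'\rangle_D=\operatorname{tr}(WD^{-1}W')$, with norm $\|\cdot\|_D$.

**Lemma A.1.** *Let $\mathcal W$ be a $q$-dimensional space of symmetric $K\times K$ matrices. There are a matrix $D\succeq d_0I$ and a $D$-orthonormal basis $W_1,\dots,W_q$ of $\mathcal W$ such that*
$$\operatorname{tr}D=q+Kd_0,\qquad\sum_kW_k^2\preceq D^2.$$

*Proof.* Take a Frobenius-orthonormal basis $(F_k)$ of $\mathcal W$. For $Q\succ0$, define
$$\Phi(Q)=\log\det\big[\operatorname{tr}(F_kQF_l)\big]_{k,l}+d_0\log\det Q+\operatorname{tr}Q^{-1}.$$
If $\lambda_a$ are the eigenvalues of $Q^{-1}$, then
$$\Phi(Q)\ge\sum_a(\lambda_a-d_0\log\lambda_a)-q\log\max_a\lambda_a.$$
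So $\Phi$ has compact sublevel sets and attains its minimum, say at $Q=D^{-1}$.

Replacing $(F_k)$ by a fixed $D$-orthonormal basis $(W_k)$ changes $\Phi$ by a constant. Setting the gradient at the minimizer to zero gives
$$\sum_kW_k^2=D^2-d_0D.$$
The left side is PSD, so $D\succeq d_0I$. Multiplying by $D^{-1}$ and taking traces gives $q=\operatorname{tr}D-Kd_0$. ∎

Fix $\mathcal W$ of dimension at most $n$, and take $D$ and $(W_k)$ from Lemma A.1. The eigenvalues of $D$ lie in $[d_0,2K^2]$. For symmetric $E$, put
$$|E|_{\mathcal W}^2=\sum_k\langle W_k,E\rangle^2.$$
This quantity depends only on $\Pi E$, and $|\cdot|_{\mathcal W}$ is a norm on $\mathcal W$.

**Lemma A.2.** *For every symmetric $E$, the laws of $\Pi S$ and $\Pi(S+E)$ have total variation distance at most $CJ\,|E|_{\mathcal W}$.*

*Proof.* Let $P_d$ be the spectral projection of $D$ for the interval $(d/64,d/32]$. Then $\sum_{d\in\mathcal D}P_d=I$. We construct modified factors $G'_{t,d}$ in stages, starting from the residual $E_1=E$.

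At stage $t$, the residual $E_t$ depends only on earlier stages. Put $V_t=\sum_k\langle W_k,E_t\rangle W_k$. Then $\|V_t\|_D=|E_t|_{\mathcal W}$, and $\langle W,V_t\rangle_D=\langle W,E_t\rangle$ for all $W\in\mathcal W$. Define
$$M_d=\frac{P_dD^{-1}V_t}{2\alpha_t},\qquad\gamma_t=\sum_dd\,\|M_d\|_F^2.$$
From these definitions and $dP_dD^{-1}\preceq64P_d$, we get
$$\alpha_t\sum_d\langle W,M_d+M_d^\top\rangle=\langle W,E_t\rangle\quad(W\in\mathcal W),\qquad\gamma_t\le\frac{16\,|E_t|_{\mathcal W}^2}{\alpha_t^2}.\tag{6}$$

If $\gamma_t>1/4$, we say that the stage *fails*, and set $G'_{t,d}=G_{t,d}$ and $E_{t+1}=0$. Otherwise $\|M_d\|\le1/2$, and we set
$$G'_{t,d}=(I+M_d)G_{t,d},\qquad E_{t+1}=E_t-\alpha_t\sum_d\frac{G'_{t,d}G'^\top_{t,d}-G_{t,d}G_{t,d}^\top}d.$$

*The residual contracts.* Condition on the earlier stages, and suppose that stage $t$ does not fail. For $W\in\mathcal W$, put $X_d=WM_d+M_d^\top W+M_d^\top WM_d$. By (6),
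$$\langle W,E_{t+1}\rangle=-\alpha_t\sum_d\Big(\big\langle X_d,\tfrac1dG_{t,d}G_{t,d}^\top-I\big\rangle+\langle M_d,WM_d\rangle\Big).$$
The first terms in the sum are independent and centered, with variances
$$\frac2d\|X_d\|_F^2\le\frac{25}{2d}\|WM_d\|_F^2.$$
By Cauchy–Schwarz, the square of the sum of the second terms is at most $\gamma_t\sum_d\|WM_d\|_F^2/d$.

Now sum over $W=W_k$ and use $\sum_kW_k^2\preceq D^2$. Since $P_d/d\preceq P_dD^{-1}/32$,
$$\mathbb E\big[|E_{t+1}|_{\mathcal W}^2\,\big|\,\text{earlier stages}\big]\le13\alpha_t^2\sum_d\frac{\|DM_d\|_F^2}d=\frac{13}4\sum_d\frac{\|P_dV_t\|_F^2}d\le\frac{13}{128}\|V_t\|_D^2\le\frac18|E_t|_{\mathcal W}^2.$$
The final bound also holds at a failed stage. Hence $\mathbb E|E_t|_{\mathcal W}^2\le8^{1-t}|E|_{\mathcal W}^2$, and (6) gives
$$\Gamma:=\sum_t\mathbb E\gamma_t\le CJ^2|E|_{\mathcal W}^2.$$

By Markov's inequality, some stage fails with probability at most $4\Gamma$. Also $\sum_t|E_t|_{\mathcal W}^2<\infty$ almost surely, so $\Pi E_t\to0$. Let $S'$ be the mask built from $G'$. It converges because $\|G'_{t,d}\|_F\le\frac32\|G_{t,d}\|_F$. If no stage fails, telescoping gives $\Pi S'=\Pi(S+E)$ almost surely.

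*The modified factors are nearly standard Gaussian.* Each stage is invertible, so the earlier $G'$ determine the earlier $G$. Given them, at a stage that does not fail, the columns of $G'_{t,d}$ are independent with law $N(0,(I+M_d)(I+M_d)^\top)$. The relative entropy of one column with respect to $N(0,I)$ is
$$\operatorname{tr}M_d+\tfrac12\|M_d\|_F^2-\log\det(I+M_d)\le2\|M_d\|_F^2.$$
Here we expanded the logarithm and used $|\operatorname{tr}M_d^r|\le2^{2-r}\|M_d\|_F^2$ for $r\ge2$.

By the chain rule, any finite initial segment of $G'$ has relative entropy at most $2\Gamma$ with respect to that of $G$. Pinsker's inequality bounds their total variation distance by $\sqrt\Gamma$. This bound passes to the infinite sequences, and hence to $\Pi S'$ and $\Pi S$.

The distance in the statement is therefore at most $\min\{1,\sqrt\Gamma+4\Gamma\}\le3\sqrt\Gamma$. ∎

The next lemma is the only step that uses the fact that a pull observes a single arm. Write $W[\mathcal I]$ for the principal submatrix of $W$ on $\mathcal I$.

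**Lemma A.3.** *Let $\mathcal W$ come from a sequence of pulls in which every arm of $\mathcal I$ is pulled at most $m$ times. Then*
$$\sum_k\|W_k[\mathcal I]\|_F^2\le512\,m\operatorname{tr}D.$$

*Proof.* For $\mathcal I_0\subseteq\mathcal I$, a pull of an arm outside $\mathcal I_0$ has $W^{(t)}[\mathcal I_0]=0$. Hence
$$\dim\{W[\mathcal I_0]:W\in\mathcal W\}\le m|\mathcal I_0|.\tag{7}$$

Consider the map $W\mapsto W[\mathcal I]$ from $(\mathcal W,\|\cdot\|_D)$ to matrices with the Frobenius norm. For $\tau>0$, let $N$ be the number of its squared singular values above $\tau$. Let $s$ be the number of eigenvalues of $D$ above $\tau/16$. We show that $N\le32ms$. Integrating over $\tau$ then proves the lemma.

The singular vectors give Frobenius-orthonormal matrices $F_r=V_r[\mathcal I]$, $r\le N$, with $V_r\in\mathcal W$ and $\|V_r\|_D^2\le1/\tau$. Let $P_0$ project onto the top $s$ eigenvectors of $D$. Then $\|(I-P_0)V_r\|_F^2\le1/16$.

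Restrict the vectors in the range of $P_0$ to the coordinates in $\mathcal I$. Let $P$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto the resulting space, whose dimension is some $s'\le s$. Then $\|(I-P)F_r\|_F^2\le1/16$. Since $F_r$ is symmetric,
$$\|F_r-PF_rP\|_F^2\le1/8.$$
If $s'=0$, this forces $N=0$.

Otherwise, draw $i_1,\dots,i_{8s'}\in\mathcal I$ independently with probabilities $p_i=P_{ii}/s'$, and put
$$\Psi=\frac1{8s'}\sum_a\frac{Pe_{i_a}e_{i_a}^\top}{p_{i_a}}.$$
Then $\mathbb E\Psi=P$, and for every vector $x$,
$$\mathbb E\|(\Psi-P)x\|^2\le\frac1{8s'}\sum_{i:p_i>0}\frac{P_{ii}x_i^2}{p_i}\le\frac{\|x\|^2}8.$$
Let $\Psi'$ be an independent copy of $\Psi$. The three terms in
$$\Psi F_r\Psi'^\top-F_r=(\Psi-P)F_r\Psi'^\top+PF_r(\Psi'-P)^\top+(PF_rP-F_r)$$
are orthogonal in expectation. Their expected squared norms are at most $\frac9{64}$, $\frac18$ and $\frac18$. So some outcome satisfies
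$$\sum_r\|\Psi F_r\Psi'^\top-F_r\|_F^2\le N/2.$$

Fix this outcome, and let $\mathcal I_0$ be the set of at most $16s$ sampled indices. The matrix $\Psi F_r\Psi'^\top$ is a fixed linear function of $V_r[\mathcal I_0]$. By (7), these matrices lie in a space of dimension at most $16ms$. The total squared distance of $N$ orthonormal vectors from such a space is at least $N-16ms$. Thus $N\le32ms$. ∎

*Proof of Theorem 2.4.* We first check that the mask gives valid instances. For $0\le a\le1/4$ we have $\mathbb Ee^{a\chi_d^2}\le e^{2ad}$. It follows that $\mathbb Ee^{16JS_{ii}}\le e^{2J}$, and so
$$\Pr(S_{ii}>1/2)\le e^{-6J}\le K^{-6}.$$
For $i\ne j$, the entry $S_{ij}$ is centered with variance $\sum_{t,d}\alpha_t^2/d\le10^{-4}\varepsilon^2$. Recall that $S\succeq0$ and $K\ge\varepsilon_0^{-2}$. For each fixed pair, with probability at least $0.99$ we therefore have $\|S\|_{\max}\le1/2$ and $|S_{ij}|<\varepsilon$. On this event, both
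$$\tfrac12I+S\qquad\text{and}\qquad\tfrac12I+S+4\varepsilon E^{ij}$$
lie in $\mathcal A_0$.

Comparing $\hat A_{ij}$ with $2\varepsilon$ identifies each of these two distributions with probability at least $0.66$. Given the seed, the observations are a function of $\Pi A$. So the total variation distance between $\Pi S$ and $\Pi(S+4\varepsilon E^{ij})$ is at least $0.3$ on average over the seed. This holds for every pair. We can thus fix a schedule for which the average distance over pairs is at least $0.3$.

Let $\mathcal I$ be the set of arms pulled at most $m=20n/K$ times. At most $K/20$ arms lie outside $\mathcal I$, so at most a tenth of the pairs contain one. By Lemma A.2, Cauchy–Schwarz and Lemma A.3,
$$0.2\le CJ\varepsilon\Big(\frac1{K^2}\sum_{\substack{i<j\\ i,j\in\mathcal I}}|E^{ij}|_{\mathcal W}^2\Big)^{1/2}\le\frac{CJ\varepsilon}K\Big(\sum_k\|W_k[\mathcal I]\|_F^2\Big)^{1/2}\le\frac{CJ\varepsilon}K\sqrt{m\operatorname{tr}D}.\tag{8}$$
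Proposition 2.3 gives $Kd_0\le Cn$, so $\operatorname{tr}D\le Cn$. Thus $1\le C\varepsilon nK^{-3/2}\log K$. ∎

**Remark (Arbitrary linear sketches).** Adaptivity gives a polynomial gain even against arbitrary non-adaptive linear measurements. Let $\theta=\sqrt{\operatorname{tr}D}$, and let $P_0$ project onto the eigenvectors $u_a$ of $D$ with eigenvalues $\lambda_a>\theta$. There are at most $\theta$ of them. Since $(u_a^\top Wu_b)^2\le\lambda_a\|W\|_D^2$ on $\mathcal W$, we have $\sum_k(u_a^\top W_ku_b)^2\le\lambda_a$. Hence
$$\sum_k\|W_k\|_F^2\le\sum_k\big(\|P_0W_kP_0\|_F^2+2\|(I-P_0)W_k\|_F^2\big)\le3(\operatorname{tr}D)^{3/2}.$$
Use this in (8) in place of Lemma A.3, with $\mathcal I$ the set of all arms. It shows that every non-adaptive linear sketch with entrywise error $\varepsilon$ on $\mathcal A_0$ needs $\Omega\big((K/(\varepsilon\log K))^{4/3}\big)$ measurements.

## Appendix B: Proof of Proposition 2.5

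For a $K\times m$ sign matrix $Z$, Proposition 2.1 gives $Y=AZ+N$ with at most $14Km$ non-adaptive pulls. The entries of $N$ are independent, centered and bounded by $4$.

*The deterministic estimator.* Let $m$ be the least power of two above $\max\{K,C\varepsilon^{-2}\log K\}$. Let $Z$ consist of $K$ rows of an $m\times m$ Hadamard matrix. Then $YZ^\top/m=A+NZ^\top/m$. Hoeffding's inequality and a union bound show that this is an $\varepsilon$-estimator.

*The randomized estimator.* Take independent uniform $K\times m$ sign matrices $Z,Z'$, and observe $Y=AZ+N$ and $Y'=AZ'+N'$. With $\mu=C_2(K\log K+m)$ for a large constant $C_2$, define
$$H=(Y^\top Z+\mu I)^{-1}Y^\top,\qquad\tilde A=YH,\qquad\hat A=\tilde A+\tfrac1m(Y'-\tilde AZ')Z'^\top.$$
If the inverse does not exist, return $0$.

Let $U=A^{1/2}$. We claim that with probability at least $0.8$,
$$\|Z\|^2,\ \|N\|^2\le\mu/2\qquad\text{and}\qquad UZZ^\top U+\mu I\succeq\tfrac m2A.\tag{9}$$
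The norm bounds follow from (1) and Markov's inequality.

For the last bound, let $X_t=Uz_tz_t^\top U$, where $z_t$ is column $t$ of $Z$. Then $\mathbb EX_t=A$ and
$$\mathbb EX_t^2=U\big(\operatorname{tr}(A)I+2A-2\operatorname{diag}(A)\big)U\preceq3KA.$$
Put $\theta=1/(3K)$. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$ give $\log\mathbb Ee^{-\theta X_t}\preceq-\theta A/2$.

For independent bounded random symmetric matrices $\Xi_t$, Tropp [17, Lemma 3.4] shows that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_t\Xi_t\Big)\le\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{\Xi_t}\Big).$$
Apply this to the matrices $-\theta X_t$ and the constant matrix $\theta mA/2$. We get $\mathbb E\operatorname{tr}\exp\big(\theta(\frac m2A-\sum_tX_t)\big)\le K$. The last bound in (9) thus fails with probability at most $Ke^{-\mu/(3K)}$, which proves the claim.

Assume (9). The symmetric part of $Y^\top Z+\mu I$ is at least $Z^\top AZ+\frac\mu2I$, so $H$ is defined. Fix a unit vector $x$, and let $a$ minimize $\|U(x-Za)\|^2+\mu\|a\|^2$. The minimum value is
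$$\mu\,x^\top U(UZZ^\top U+\mu I)^{-1}Ux\le2\mu/m.$$
The residual $r=x-Za$ therefore satisfies
$$\|Ur\|^2\le2\mu/m,\qquad\|a\|^2\le2/m,\qquad\|r\|\le2\sqrt{\mu/m},\qquad Z^\top Ar=\mu a.$$
For $g=Hx-a$, the last identity gives $(Y^\top Z+\mu I)g=N^\top r$. Taking the inner product with $g$,
$$\|UZg\|^2+\tfrac\mu2\|g\|^2\le\sqrt{\mu/2}\,\|r\|\,\|g\|.$$
So both $\sqrt{\mu/2}\,\|g\|$ and $\|UZg\|$ are at most $\|r\|$. As $x$ was arbitrary,
$$\|U(I-ZH)\|\le4\sqrt{\mu/m},\qquad\|H\|\le5/\sqrt m.$$

The rows of $U$ have norm at most $1$, and those of $N$ have norm at most $4\sqrt m$. Hence every row of
$$F=A-\tilde A=U\cdot U(I-ZH)-NH$$
has norm $O(\sqrt{\mu/m})$. Finally,
$$\hat A_{ij}-A_{ij}=\frac1m\sum_{t=1}^mZ'_{jt}\Big(\sum_{k\ne j}F_{ik}Z'_{kt}+N'_{it}\Big).$$
Given $F$, the summands are independent, centered and sub-Gaussian with variance proxy $O(\mu/m)$. With conditional probability at least $0.9$, every entry therefore has error
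$$O\Big(\frac{\sqrt{\mu\log K}}m\Big)=O\Big(\frac{\sqrt K\log K}m+\sqrt{\frac{\log K}m}\Big).$$
Since $\varepsilon\ge K^{-1/2}$, this is at most $\varepsilon$ for $m=\lceil C\sqrt K\,\varepsilon^{-1}\log K\rceil$. The estimator succeeds with probability at least $0.72$ and uses at most $28Km$ pulls. ∎
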